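# The Price of Learning to Control an Unknown Stabilizable Network Deterministically Is exp(Θ(m log² κ))

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case cost of learning to regulate a linear network online, with no model and no stabilizing gain to start from. The plant is discrete-time, has $m$ inputs, and has a fully measured state of arbitrary dimension $n$. The only prior knowledge is a number $\kappa\ge2$ such that the system matrix $[A\ B]$ has norm at most $\kappa$ and the Riccati solution for identity weights has norm at most $\kappa^2$. We construct a deterministic controller that repeatedly compresses the measured states and solves a Riccati equation whose order is bounded independently of $n$. Its $\ell_2$-gain from the initial state and arbitrary disturbances to the state and input, learning included, is at most $\exp(Cm\log^2\kappa)$ for every $n$. Conversely, when $\kappa$ exceeds an absolute constant, every deterministic controller has gain at least $\exp(cm\log^2\kappa)$ on some such plant, even without disturbances. The price of learning is thus exponential in the number of actuators and quasi-polynomial in $\kappa$.

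## I. Introduction

Reinforcement learning (RL) designs a linear quadratic regulator (LQR) from measurements of the plant. When this is done online, the plant evolves under a poor controller until learning is complete. For a large network, it is therefore important to know how the cost of this period grows with the state dimension $n$.

The general results are discouraging. Chen and Hazan [2] showed that a controllable plant can be learned on one trajectory at a cost exponential in its size, and that a cost $2^{\Omega(n)}$ is unavoidable. Ghai et al. [3] obtained a finite $\ell_2$-gain, again exponential in the dimension. The hard plants of [2], however, have as many inputs as states, whereas a network usually has few.

Sadamoto, Chakrabortty and Imura [1] observed that networks with few inputs often have a controllability gramian of nearly low rank. They proposed to compress the measured state by singular value decomposition (SVD) and to learn in the compressed coordinates. Their continuous-time analysis assumes a stable plant, and requires either lossless compression or a small-gain condition on the unknown model. It concerns the final controller, although their power system example shows that the learning period can dominate the performance. This raises a basic question: can compression make the *entire* cost of online learning independent of $n$?

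Several partial answers are known. Werner and Peherstorfer [4] showed that the number of samples needed for stabilization is the minimal order of the plant, which can equal $n$. Hu, Wierman and Qu [5] bounded the state by $2^{O(k\log n)}$ for noise-free plants with $k$ unstable modes, under assumptions on the eigenstructure and on the actuation of those modes. Stochastic noise is treated in [6]. Perdomo et al. [7] gave dimension-free regret bounds, starting from an accurate model, or from a stabilizing gain together with an alignment condition. In adaptive control, stabilizers for infinite-dimensional plants are classical [8], and explicit $\ell_2$-gain bounds are available for finite sets of models [9].

In this paper we answer the question for discrete-time plants with positive definite weights. We assume no open-loop stability, controllability, spectral gap or rank condition. A bound $\kappa$ on the difficulty of the *model-based* problem suffices, and the best gain of a deterministic controller is $\exp(\Theta(m\log^2\kappa))$. In particular, if $m$ is fixed and $\kappa$ is polynomial in $n$, the gain is at most $n^{O(\log n)}$. To our knowledge, neither the upper nor the lower bound was known. Both are worst-case statements, and the bounds of [2], [5] can be smaller on particular plants.

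Some ingredients are borrowed. Compression by SVD comes from [1], geometrically growing probes from [2], and restarts from [3]. Gradual removal of a discount factor appears in [10], [11], and a fictitious input representing model error appears in [12]. The new points are that the growth rate of the state can be *halved* at a polynomial cost per input, and that each halving can be made to cost that much.

Section II states the problem and the main theorem. Section III gives the algorithm for disturbances of known size, and Section IV removes that knowledge. Section V proves the lower bound. Section VI refines the learned gain to near-optimality, and Section VII concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_W^2:=x^{\sf T}Wx$. The pseudo-inverse of $M$ is $M^\dagger$, the $i$-th unit vector is $e_i$, and $*$ is causal convolution. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change from line to line. Since $\kappa\ge2$, numerical factors can be absorbed into $\kappa^c$.

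## II. Problem Setup

### A. The Plant and the Model-Based Regulator

Consider the network
$$x_{t+1}=\Theta z_t+w_t,\qquad \Theta:=[A\ \ B],\qquad z_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb R^{n+m},\tag{1}$$
with cost $J:=\sum_{t\ge0}|z_t|^2$. Any weights $Q,R\succ0$ reduce to this case by a change of coordinates. The disturbance $w$ is an arbitrary sequence.

**Assumption 1.** The matrix $\Theta$ is unknown, and $x_t$ is measured.

**Assumption 2.** For a known $\kappa\ge2$, we have $\|\Theta\|\le\kappa$, and the optimal cost for $w=0$ satisfies $J_{\rm opt}(x_0)\le\kappa^2|x_0|^2$ for all $x_0$.

Let $\mathcal S(m,\kappa)$ be the set of such plants, of all dimensions $n$. Every stabilizable plant belongs to it for some $\kappa$.

For a feedback $u=-Fx$, put $H_F:=[I\ \ {-F^{\sf T}}]^{\sf T}$ and $A_F:=A-BF$. The response of $z$ to an impulse added to the input is
$$Z^F_0:=\begin{bmatrix}0\\I\end{bmatrix},\qquad Z^F_t:=H_FA_F^{t-1}B\quad(t\ge1).$$
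Any input can be written as $u=-Fx+[F\ \ I]z$. Hence any two gains satisfy
$$Z^{F'}=Z^F*\big([F\ \ I]Z^{F'}\big).\tag{2}$$

Let $W$ be the Riccati solution and $F_\star$ the optimal gain, with associated matrices $H_\star,A_\star,Z^\star_t$. Then $I\preceq W\preceq\kappa^2I$, and for every $z$,
$$|z|^2+|\Theta z|_W^2-|x|_W^2=|u+F_\star x|^2_\Psi,\qquad \Psi:=I+B^{\sf T}WB.\tag{3}$$
In the optimal loop, (3) gives $|z_t|\le|x_t|_W$ and $|x_{t+1}|^2_W\le(1-\kappa^{-2})|x_t|_W^2$. With $\alpha:=1/(2\kappa^2)$, it follows that
$$\|H_\star A_\star^t\|\le\kappa e^{-\alpha t},\qquad \|Z_t^\star\|\le2\kappa^2e^{-\alpha t}.\tag{4}$$

### B. Main Result and Approach

A deterministic controller maps $x_0,\dots,x_t$ to $u_t$, and may depend on $n,m,\kappa$. It has *gain* $\Gamma$ if
$$\sum_{t\le T}|z_t|^2\le\Gamma^2\Big(|x_0|^2+\sum_{t<T}|w_t|^2\Big)\tag{5}$$
for every plant in $\mathcal S(m,\kappa)$ and all $x_0,w,T$. Let $\Gamma^\star(m,\kappa)$ be the infimum of the achievable gains.

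**Theorem 1.** There are absolute constants $c,C,\kappa_0>0$ such that, for all $m\ge1$ and $\kappa\ge\kappa_0$,
$$\exp(cm\log^2\kappa)\le\Gamma^\star(m,\kappa)\le\exp(Cm\log^2\kappa).$$
The upper bound holds for all $\kappa\ge2$. The lower bound holds even if (5) is required only for $w=0$.

Since $|x_0|^2\le J_{\rm opt}(x_0)\le\kappa^2|x_0|^2$, the same law describes the best worst-case ratio $J/J_{\rm opt}$ for a single transient.

Our starting point is that Assumption 2 forces the low-rank property used in [1] on the optimal closed loop. By (4), its gramian $\sum_tA_\star^tBB^{\sf T}(A_\star^t)^{\sf T}$ is within $2\kappa^6e^{-L/\kappa^2}$ of a matrix of rank at most $mL$. Probing each input for $L\approx\kappa^2\log\kappa$ steps therefore reveals all the relevant directions, but the state may grow by $\kappa^{mL}$ meanwhile. We avoid this growth as follows.

1. We show that reducing the growth rate of the state to $e^{\sigma}$ per step requires only $O(\sigma^{-1}\log\kappa)$ steps of each impulse response.
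2. We measure these steps under a gain that already achieves the rate $e^{2\sigma}$. The growth is then $\kappa^{O(1)}$ per input, and $O(\log\kappa)$ halvings of $\sigma$ lead to stability.

## III. Proposed Algorithm

Throughout this section $\gamma\ge\kappa^{c_1}$ is a design parameter. The constants $c$ in Lemmas 1–3 do not depend on $\gamma$. We fix the absolute constant $c_1$ so large that each of the finitely many factors $\kappa^c$ there is at most $\gamma$, and that $24\kappa^2\log\gamma\le\gamma$.

### A. A Sufficient Condition for Stabilization

Suppose that a model $\hat\Theta$ and a matrix $C$ satisfy
$$|(\Theta-\hat\Theta)z|\le|Cz|\ \ \text{for all }z,\qquad\|C\|\le2\kappa.\tag{6}$$
The model may be wrong in most directions and need not be stabilizable. We add a fictitious input $\nu$ and solve the Riccati equation
$$|x|_{\hat W}^2=\min_{u,\nu}\Big\{|z|^2+\gamma^2|Cz|^2+\gamma^2|\nu|^2+|\hat\Theta z+\nu|_{\hat W}^2\Big\}.\tag{7}$$
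This problem is controllable through $\nu$ and has a positive definite stage cost. It therefore always has a unique stabilizing solution. Write the minimizing input as $u=-Fx$.

**Lemma 1.** Let $\Theta\in\mathcal S(m,\kappa)$. Assume (6) and
$$\sum_{t\ge0}\|CZ_t^\star\|\le\gamma^{-4}.\tag{8}$$
Then $\sum_{t\ge0}\|H_FA_F^t\|\le\gamma^2$. Moreover, for $w=0$ and $x_0=By$, the cost of $F$ exceeds $J_{\rm opt}(x_0)$ by at most $|y|^2/\gamma$.

*Proof.* Put $\Delta:=F-F_\star$ and $o(x):=\sum_t|CH_\star A_\star^tx|$. The true optimal trajectory is feasible in (7) with $\nu=(\Theta-\hat\Theta)z$. Hence
$$|x|_{\hat W}^2\le|x|_W^2+2\gamma^2o(x)^2.\tag{9}$$

Now follow the optimal trajectory of (7) from $x$, and let $\rho_t:=x_{t+1}-\Theta z_t$. By (6), $|Cz_t|^2+|\nu_t|^2\ge|\rho_t|^2/2$. Also,
$$|x_{t+1}|_W^2-|\Theta z_t|_W^2\ge-2\kappa^3|\rho_t||z_t|\ge-\tfrac{\gamma^2}{2}|\rho_t|^2-2\kappa^6\gamma^{-2}|z_t|^2 .$$
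By (3), the stage cost at time $t$ is therefore at least
$$|\Delta x_t|^2+|x_t|_W^2-|x_{t+1}|_W^2-2\kappa^6\gamma^{-2}|z_t|^2 .$$
Summing over $t$ gives $(1+2\kappa^6\gamma^{-2})|x|_{\hat W}^2\ge|x|_W^2+|\Delta x|^2$. Together with (9), this yields
$$|\Delta x|\le2\gamma\,o(x)+2\kappa^4\gamma^{-1}|x|.$$
In particular, $\|\Delta\|\le\kappa^c\gamma$. Applying the same bound to the range of $A_\star^tB$ gives
$$\sum_t\|\Delta A_\star^tB\|\le2\gamma\sum_ss\|CZ_s^\star\|+\frac{\kappa^c}{\gamma}\le\frac{\kappa^c}{\gamma}\le\frac12.\tag{10}$$
Here we used (8), (4) and the Cauchy–Schwarz inequality to get $\sum_s s\|CZ^\star_s\|\le\gamma^{-2}(\sum_s s^2\|CZ^\star_s\|)^{1/2}\le\kappa^c\gamma^{-2}$.

Finally, we have
$$A_F^t=A_\star^t-\sum_{s<t}A_\star^{t-1-s}B\,\Delta A_F^s.$$
Multiply by $\Delta$, sum the norms over a finite horizon, and use (10). This gives $\sum_t\|\Delta A_F^t\|\le\kappa^c\gamma$ and $\sum_t\|\Delta A_F^tB\|\le\kappa^c/\gamma$. Substituting the first bound into the identity gives $\sum_t\|H_FA_F^t\|\le\kappa^c\gamma\le\gamma^2$. By (3) and the second bound, the excess cost is $\sum_t|\Delta A_F^tBy|^2_\Psi\le\kappa^c\gamma^{-2}|y|^2\le|y|^2/\gamma$. $\square$

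### B. Construction of the Compressed Model from Data

Fix a window length $L\le\gamma$, and put $\delta:=\gamma^{-25}$ and $q:=\gamma^{53}$. Suppose that the current gain $F$ satisfies
$$\|H_FA_F^t\|\le\gamma^{2+12t/L}\quad(t\ge0).\tag{11}$$
Then $\|Z_t^F\|\le\gamma^{3+12t/L}$. We call data $Z=[\tilde Z_0,\dots,\tilde Z_{L-1}]\in\mathbb R^{(n+m)\times mL}$ and $Y\in\mathbb R^{n\times mL}$ *accurate* if
$$\|\tilde Z_s-Z_s^F\|\le\delta\ \ (s<L),\qquad\|Y-\Theta Z\|\le\delta^2.\tag{12}$$

Let the rows of $P$ be the left singular vectors of $Z$ with singular value above $\delta$. Given $\sigma\ge0$, define
$$\hat\Theta:=e^{-\sigma}Y(PZ)^\dagger P,\qquad C:=2\kappa(I-P^{\sf T}P)+2\delta P^{\sf T}P.\tag{13}$$

**Lemma 2.** Let $\Theta\in\mathcal S(m,\kappa)$. Assume (11), (12) and $e^{(\sigma+\alpha)L}\ge\gamma^6$. Then Lemma 1 applies to the plant $e^{-\sigma}\Theta$ with the matrices (13). In particular, the gain $F'$ obtained from (7) satisfies
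$$\sum_te^{-\sigma t}\|H_{F'}A_{F'}^t\|\le\gamma^2 .$$

*Proof.* If $z_t$ is an undisturbed trajectory of $\Theta$, then $e^{-\sigma t}z_t$ is one of $e^{-\sigma}\Theta$. Hence $e^{-\sigma}\Theta\in\mathcal S(m,\kappa)$. Since $Z(PZ)^\dagger=P^{\sf T}$ and $\|(PZ)^\dagger\|\le1/\delta$,
$$|(e^{-\sigma}\Theta-\hat\Theta)z|\le\kappa|(I-P^{\sf T}P)z|+\delta|Pz|\le|Cz|.$$
This is (6).

For $s<L$ we have $\|(I-P^{\sf T}P)Z_s^F\|\le2\delta$, so $\|CZ_s^F\|\le4\kappa\delta+2\delta\gamma^{15}\le\gamma^{-9}$. By (2), (4) and $\|[F\ \ I]\|\le\gamma^2$,
$$\sum_{t<L}\|CZ_t^\star\|\le L\gamma^{-9}\gamma^2\kappa^c\le\gamma^{-5}.$$
The remaining terms satisfy
$$\sum_{t\ge L}e^{-\sigma t}\|CZ_t^\star\|\le\kappa^ce^{-(\sigma+\alpha)L}\le\gamma^{-5}.$$

Let $Z^\sigma$ be the optimal impulse response of $e^{-\sigma}\Theta$, which also obeys (4). The impulse response of that plant under $F_\star$ is $e^{-\sigma t}Z_t^\star$. Applying (2) to that plant gives $\sum_t\|CZ_t^\sigma\|\le2\gamma^{-5}\kappa^c\le\gamma^{-4}$, which is (8). $\square$

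Accurate data can be collected without resetting the plant. Given a scale $b>0$, run the following *probing experiment*, with time counted from its start. Apply $u=-Fx$ for $mL$ steps, and add the impulse $bq^ie_i$ to the input at time $(i-1)L$, for $i=1,\dots,m$. The $i$-th column of $\tilde Z_s$ is $z_{(i-1)L+s}/(bq^i)$. The corresponding column of $Y$ is the next state, divided by the same number.

**Lemma 3.** Assume (11), $|x_0|\le b$, and $|w_t|\le b$ during the experiment. Then the data are accurate, and
$$\Big(\sum_{t<mL}|z_t|^2\Big)^{1/2}+|x_{mL}|\le bq^{m+1}.$$

*Proof.* Define $S$ by $Se_1=0$ and $Se_i=e_{i-1}$. By superposition,
$$\tilde Z_s=Z_s^F+\sum_{j\ge1}q^{-j}Z^F_{s+jL}S^j+E_s,$$
where $E_s$ contains the responses to $x_0$ and $w$. The middle sum has norm at most $\sum_{j\ge1}\gamma^{15}(\gamma^{12}/q)^j\le2\gamma^{27}/q$. By (11), the $i$-th column of $E_s$ has norm at most $iL\gamma^2(\gamma^{12}/q)^i$, so $\|E_s\|\le4\gamma^{15}/q$. The total is at most $\gamma^{28}/q=\delta$.

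The columns of $Y-\Theta Z$ are scaled disturbances, so its norm is at most $\sqrt L\sum_iq^{-i}\le\delta^2$. Finally, $|z_t|\le2\gamma^{15}bq^i$ in the $i$-th window, and $|x_{mL}|\le\kappa|z_{mL-1}|+b$. These give the last claim. $\square$

### C. Learning by Rate Halving

Set $\gamma:=\kappa^{c_1}$, and let $K$ be the least integer with $2^K\alpha\ge6\log\gamma$. Then $2^K<24\kappa^2\log\gamma\le\gamma$ and $K=O(\log\kappa)$.

---

**Algorithm 1:** Compressed learning with scale $b$

**Initialization:** Set $F_0=0$. For $k=1,\dots,K$, do the following with $L=2^k$.

1. **Data collection:** Run the probing experiment with gain $F_{k-1}$ and scale $bq^{(m+1)(k-1)}$.
2. **Compression:** Form (13), with $\sigma=(6\log\gamma)/L$ if $k<K$ and $\sigma=0$ if $k=K$.
3. **Policy update:** Obtain $F_k$ from (7).

**Control:** Apply $u=-F_Kx$ from then on.

---

**Theorem 2.** Let $\Theta\in\mathcal S(m,\kappa)$, $|x_0|\le b$, and $|w_t|\le b$ for all $t$. Put $G:=3\gamma^2q^{(m+1)K}=\exp(O(m\log^2\kappa))$. Then the following statements hold:

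i) Learning ends after $O(m\kappa^2\log\kappa)$ steps. The gain $F_K$ stabilizes the plant, with $\sum_t\|H_{F_K}A_{F_K}^t\|\le\gamma^2$.

ii) $|z_t|\le Gb$ for all $t$. If also $\|w\|_{\ell_2}\le b$, then $\|z\|_{\ell_2}\le Gb$.

*Proof.* We show by induction that, at the start of stage $k$, the gain $F_{k-1}$ satisfies (11) with $L=2^k$, and the state is bounded by the scale of that stage. For $k=1$ this follows from $\|A^t\|\le\kappa^t$.

At stage $k$, Lemma 3 gives accurate data and bounds the final state by the next scale. If $k<K$, Lemma 2 gives
$$\|H_{F_k}A_{F_k}^t\|\le\gamma^{2+6t/2^k}=\gamma^{2+12t/2^{k+1}},$$
which continues the induction. If $k=K$, Lemma 2 applies with $\sigma=0$ by the choice of $K$. The stages last fewer than $m2^{K+1}$ steps in total. This proves i).

Put $M:=q^{(m+1)K}$. By Lemma 3, the $\ell_2$-norm of $z$ during learning is at most $2bM$, and the final state has norm at most $bM$. Afterwards, i) bounds $|z_t|$ by $\gamma^2(bM+b)$. If $\|w\|_{\ell_2}\le b$, Young's inequality gives the same bound for the $\ell_2$-norm of that part. This proves ii). $\square$

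The computation is also compressed. Let $\mathcal X$ be the span of the $mL+1$ states visited in a stage. The matrix $\hat\Theta$ maps into $\mathcal X$ and vanishes on $\mathcal X^\perp\times\{0\}$, where $C$ acts as $2\kappa I$. Thus (7) splits, and the gain vanishes on $\mathcal X^\perp$. A stage needs $O(nm^2L^2)$ operations to find a basis of $\mathcal X$, followed by one SVD and one Riccati equation of order $O(mL)$.

## IV. Robustness to Disturbances of Unknown Size

Algorithm 1 needs the scale $b$. We remove this requirement by restarting, as in [3].

---

**Algorithm 2:** Compressed learning with restarts

1. Apply $u_t=0$ until $x_t\neq0$. Then start a run of Algorithm 1 with $b=|x_t|$.
2. Before applying a proposed input $u_t$, check whether the sum of $|z_s|^2$ over the current run, including $s=t$, would exceed $G^2b^2$. If so, discard the run and start a new one at time $t$ with scale $\max\{2b,|x_t|\}$.

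---

The first input of a run always passes the check, because $1+q\le G$. Since (7) is solvable for any data, the controller is well defined.

**Theorem 3.** For all $m\ge1$ and $\kappa\ge2$, Algorithm 2 satisfies (5) with $\Gamma=3\kappa G^2$.

*Proof.* Fix $T$ and let $\omega^2:=|x_0|^2+\sum_{t<T}|w_t|^2$. The first scale is at most $\omega$.

Suppose that a run with scale $b$ is discarded at a time $t\le T$. Its initial state had norm at most $b$. By Theorem 2 and causality, the disturbance during the run had $\ell_2$-norm greater than $b$. Hence $b<\omega$. The previous step passed the check, so $|x_t|\le\kappa Gb+\omega$. Every scale used up to time $T$ is therefore at most $2\kappa G\omega$.

Each run contributes at most $G^2b^2$ to the cost, and the scales at least double. The total is at most $\frac43G^2(2\kappa G\omega)^2\le\Gamma^2\omega^2$. $\square$

This proves the upper bound in Theorem 1. It also gives a comparison with a controller that knows the plant and all future disturbances. By (1), every trajectory satisfies $\omega^2\le(1+\kappa)^2\sum_{t\le T}|z_t|^2$. The cost of Algorithm 2 is therefore within a factor $(1+\kappa)^2\Gamma^2$ of the cost of that controller.

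## V. A Matching Lower Bound

We build a plant whose unstable modes appear one after another, on time scales that grow geometrically. Each mode is excited through a long delay, so cancelling it by the same path is very expensive. Each mode also has a second input path, which makes the plant easy to control when the model is known. This path is chosen so that the controller's own inputs do not reveal it in time.

### A. A Hidden Input Path

The next lemma is an analytic counterpart of Siegel's lemma on small solutions of linear equations. Its exponent $1/(m-1)$ produces the factor $m$ in Theorem 1.

**Lemma 4.** Let $m\ge2$. Let $V$ be a $\mathbb C^m$-valued polynomial with $|V|\le1$ on the unit circle, and let $|a|<1$ with $V(a)\neq0$. Then there is an analytic row function $g$ on the unit disc such that
$$|g|\le1,\qquad gV\equiv0,\qquad|g(a)|\ge|V(a)|^{1/(m-1)}.$$

*Proof.* By the matrix Fejér–Riesz theorem [13], a matrix trigonometric polynomial that is positive definite on the circle equals $\Phi\Phi^*$ there, for a matrix polynomial $\Phi$ invertible on the closed disc. Apply this to $I+\varepsilon^{-2}VV^*$, with $\varepsilon>0$.

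On the circle, $\Phi^{-1}[I\ \ \varepsilon^{-1}V]$ has norm one and $|\det\Phi|^2\le1+\varepsilon^{-2}$. By the maximum principle, the following bounds hold throughout the disc:
$$\|\Phi^{-1}\|\le1,\qquad|\Phi^{-1}V|\le\varepsilon,\qquad|\det\Phi|\le\sqrt{1+\varepsilon^{-2}}.$$
The second bound gives $\|\Phi(a)\|\ge|V(a)|/\varepsilon$. By the third, the smallest singular value of $\Phi(a)$ is then at most $(\sqrt{1+\varepsilon^2}/|V(a)|)^{1/(m-1)}$.

Choose a unit row $f$ with $|f\Phi(a)^{-1}|=\|\Phi(a)^{-1}\|$, and put $g_\varepsilon:=f\Phi^{-1}$. By Montel's theorem, a subsequence converges locally uniformly as $\varepsilon\to0$. The limit has the stated properties. $\square$

We also use the trigonometric Remez inequality [14, Theorem 5.1.2]. If a real trigonometric polynomial of degree at most $d$ has modulus at most $1$ outside a subset of one period of measure $s\le\pi/2$, then its modulus is at most $e^{4ds}$ everywhere.

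### B. Construction of the Plant

Fix $m,\ell\ge1$ and a deterministic controller. Define
$$r:=4^\ell,\quad\beta:=r^m,\quad\Lambda:=\beta^{20},\quad d_k:=m4^k,\quad\sigma_k:=\frac{\log\Lambda}{d_k},\quad D:=5d_\ell,\quad\theta:=e^{-1/r}.$$
For $1\le k\le\ell$ we have $d_k\le\beta$, $\sigma_k\ge20/r$ and $e^{\sigma_k}\le r^5$.

We take $w=0$ and describe the plant in the rescaled variables $\theta^{-t}x_t$ and $v_{t+1}:=\theta^{-t}u_t$. The matrix $\Theta$ is $\theta$ times the matrix of the rescaled system. The rescaled state consists of a shift register $(v_t,\dots,v_{t-D})$ and $\ell$ complex scalars, each stored as two real coordinates:
$$\xi^k_{t+1}=a_k^{-1}\xi_t^k+\sum_{i=0}^Dh_{k,i}v_{t-i},\qquad|a_k|=e^{-\sigma_k}.\tag{14}$$
Here $h_k(\zeta)=\sum_ih_{k,i}\zeta^i$ is a complex row polynomial. Initially $v_0=e_1$ and all other coordinates vanish, so $|x_0|=1$. Write $V_j(\zeta):=\sum_{s=0}^jv_s\zeta^s$.

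Start with all $h_k=0$, so that all $\xi^k$ vanish. For $k=1,\dots,\ell$, modify the plant in the following two steps. The sequence $v$ always refers to the closed loop with the current plant. Put
$$N_k:=\max_{0\le s\le d_k}|v_s|e^{-\sigma_ks}\ge1 ,$$
and omit the index $k$.

**Step 1: the pole.** By Parseval's identity, the mean of $|V_d|^2$ on the circle $|\zeta|=e^{-\sigma}$ is at least $N^2$. Exclude the arguments at distance less than $1/(8r)$ from $0$ or $\pi$. The Remez inequality loses a factor at most $e^{2m}\le\beta^2$. So there is a point $a$ on the rest of the circle with $|V_d(a)|\ge N/\beta$.

Choose a unit row $f$ with $|fV_d(a)|=|V_d(a)|$, and set $h(\zeta)=f\zeta^d$. The states up to time $d$ do not change.

**Step 2: the hidden path.** Let $\tau$ be the largest integer in $[d,2d]$ such that $|v_s|\le N\Lambda/(2\beta^2)$ for all $d<s\le\tau$. Since $|a|^d=1/\Lambda$ and $d\le\beta$,
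$$|fV_\tau(a)|\ge\frac{N}{2\beta},\qquad\max_{|\zeta|\le1}|V_\tau(\zeta)|\le3\beta N\Lambda.\tag{15}$$
The ratio of these bounds is at least $\Lambda^{-2}$. If $m\ge2$, Lemma 4 gives $g$ with
$$|g|\le1,\qquad gV_\tau\equiv0,\qquad|g(a)|\ge\Lambda^{-2/(m-1)}\ge r^{-80}.$$
If $m=1$, take $g=0$.

Let $g^\circ$ be the Taylor polynomial of $g$ of degree $D$. Its coefficient sequence has $\ell_2$-norm at most one, and
$$|g^\circ(a)-g(a)|\le e^{-\sigma D}/\sigma\le\Lambda^{-4}.\tag{16}$$
Replace $h$ by $f\zeta^d\pm g^\circ$. By the parallelogram law, the sign can be chosen so that $|h(a)|\ge\max\{\Lambda^{-1},|g^\circ(a)|\}$. For every $m\ge1$ we then have
$$r^{-81}\le|h(a)|\le2,\qquad\sum_i|h_i|^2\le4.\tag{17}$$

Because $gV_\tau\equiv0$, we have $(g^\circ*v)_s=0$ for $s\le\tau$. By induction on time, Step 2 leaves the states up to time $\tau+1$ unchanged. Later levels leave the states up to time $d_{k+1}\ge\tau+1$ unchanged. Thus $N_k$, $\tau$ and (15) retain their meaning in the final plant.

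**Lemma 5.** The final plant belongs to $\mathcal S(m,r^{c_2})$ for an absolute constant $c_2$.

*Proof.* By (17), $\|\Theta\|\le r^5+2\sqrt\ell+2$. It remains to find, for any $|x_0|\le1$, an input with cost at most $r^c$.

We use the original variables. Denote the register by $y_t$ and the $k$-th mode by $\chi^k_t$. The register contracts by $\theta$ at each step, so $\|y\|_{\ell_2}\le2r(1+\|u\|_{\ell_2})$. With $p_k:=a_k/\theta$,
$$\chi^k_{t+1}=p_k^{-1}\chi^k_t+\theta\,\mathbf h_ky_t,\qquad \mathbf h_k:=[h_{k,0},\dots,h_{k,D}].$$
Here $|p_k|^{-1}-1\ge1/r$. Suppose that
$$\chi^k_0+\sum_{t\ge0}p_k^{t+1}\theta\,\mathbf h_ky_t=0.\tag{18}$$
Then $\chi^k_t=-\sum_{s\ge t}p_k^{s-t+1}\theta\,\mathbf h_ky_s$, and hence $\|\chi^k\|_{\ell_2}\le2r\|y\|_{\ell_2}$.

The initial state contributes at most $5r$ in modulus to (18). The input contributes $a_k^2h_k(a_k)U(p_k)$, where $U(\zeta):=\sum_su_s\zeta^s$. By (17), condition (18) is met by prescribing suitable values $U(p_k)$ of norm at most $r^c$. To obtain a real input, we prescribe the conjugate values at $\bar p_k$.

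Let $\phi_p(\zeta):=(\zeta-p)/(1-\bar p\zeta)$. With $p,p'$ ranging over these $2\ell$ points and $U_p$ the prescribed values, take
$$U(\zeta):=\sum_pU_p\prod_{p'\ne p}\frac{\phi_{p'}(\zeta)}{\phi_{p'}(p)}.$$
This function has real coefficients by conjugate symmetry. Its numerators have modulus one on the circle, so it suffices to bound the denominators below.

The restriction on the arguments gives $|\phi_{\bar p}(p)|\ge|{\rm Im}\,p|\ge r^{-c}$. For points of different levels, write $|p_k|=e^{-s_k}$ with $s_k=\sigma_k-1/r$. If $j<k$, then $s_j\ge4s_k$. For points $p,p'$ of these two levels, the pseudohyperbolic distance is at least that of their moduli:
$$|\phi_{p'}(p)|\ge\frac{e^{-s_k}-e^{-s_j}}{1-e^{-s_j-s_k}}\ge e^{-s_k}\,\frac{s_j-s_k}{s_j+s_k}\ge\frac35e^{-\min\{s_j,s_k\}}.$$
The middle step uses the concavity of $1-e^{-s}$. For a fixed $p$, the product over all other levels is at least $(3/5)^{2\ell}\exp(-2\sum_j\sigma_j)\ge r^{-15}$.

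Consequently $\|u\|_{\ell_2}\le\max_{|\zeta|=1}|U(\zeta)|\le r^c$, and the total cost is at most $r^c$. $\square$

### C. Growth of the Input

**Theorem 4.** For all $m,\ell\ge1$ and every deterministic controller, there are a plant in $\mathcal S(m,4^{c_2\ell})$, of dimension $O(m^24^\ell)$, and a unit initial state such that, with $w=0$,
$$\|z\|_{\ell_2}\ge4^{m\ell^2}.$$

*Proof.* Take the plant above. We may assume that the cost is finite. We first claim that for each $k\le\ell$ there is $s>d_k$ with
$$|v_s|\ge N_k\,e^{\sigma_ks/2}\beta^{-4}.\tag{19}$$
Omit the index $k$. If $\tau<2d$, then $s=\tau+1$ works, since $e^{\sigma s/2}\le\Lambda$.

Suppose that $\tau=2d$. Finite cost implies that $\xi_t$ and $v_t$ are $O(\theta^{-t})$. Since $|a|<\theta$, multiplying (14) by $a^t$ and summing gives $h(a)V_\infty(a)=0$. On the other hand, (15), (16) and $gV_\tau\equiv0$ give
$$|h(a)V_{2d}(a)|\ge\frac{N}{2\beta\Lambda}-\frac{3\beta N}{\Lambda^{3}}\ge\frac{N}{4\beta\Lambda}.$$
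As $|h(a)|\le2$, we obtain
$$\sum_{s>2d}|v_s|e^{-\sigma s}\ge\frac{N}{8\beta\Lambda},\qquad\text{whereas}\qquad\sum_{s>2d}e^{-\sigma s/2}\le\frac{2}{\sigma\Lambda}\le\frac{\beta}{\Lambda}.$$
So some $s>2d$ has $|v_s|\ge Ne^{\sigma s/2}/(8\beta^2)$. This proves (19).

Given such an $s$, let $j>k$ be the least integer with $d_j\ge s$. Then
$$\sigma_ks\ge4^{j-k-1}\log\Lambda\ge(j-k)\log\Lambda .$$
By (19),
$$|v_s|e^{-\sigma_ks/4}\ge N_k\beta^{5(j-k)-4}\ge N_k\beta^{j-k}.$$
If $j\le\ell$, then $\sigma_j\le\sigma_k/4$ gives $N_j\ge N_k\beta^{j-k}$. If $j>\ell$, then $1/r\le\sigma_k/4$ gives $|u_{s-1}|=\theta^{s-1}|v_s|\ge N_k\beta^{j-k}$.

Start from $N_1\ge1$ and repeat until $j>\ell$. This produces an input of norm at least $\beta^\ell=4^{m\ell^2}$. $\square$

Taking $\ell=\lfloor(\log_4\kappa)/c_2\rfloor$, for $\kappa\ge4^{c_2}$, completes the proof of Theorem 1. Randomization cannot remove the quasi-polynomial dependence on $\kappa$.

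**Proposition 1.** Let $m=1$ and $\kappa\ge4^{c_2}$. Every randomized controller has expected cost at least $\exp(c\log^2\kappa)$ on some plant in $\mathcal S(1,\kappa)$, with $|x_0|=1$ and $w=0$.

*Proof.* For $m=1$ we may take $f=1$ and $g=0$. In Step 1, restrict $\arg a_k$ to the $2d_k$ odd multiples of $\pi/(2d_k)$. These arguments avoid the excluded arcs, and the discrete Parseval identity gives one with $|V_{d_k}(a_k)|\ge N_k$. The construction thus selects from a fixed family of at most $(2r)^\ell$ plants, all covered by the proof of Lemma 5.

For each value of the controller's random seed, some member has cost at least $r^{2\ell}$. Averaging over the family gives a member with expected cost at least $(r/2)^\ell\ge2^{\ell^2}$. $\square$

## VI. Extension to Near-Optimal Gains

Once the plant is stabilized, one further experiment gives a nearly optimal regulator for initial states in the range of $B$.

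**Proposition 2.** Under the hypotheses of Theorem 2, let $0<\epsilon<1$. Within $m\kappa^{O(1)}\log(2m/\epsilon)$ further steps, one can learn a stabilizing gain whose cost, for $w=0$ and every initial state $By$, is at most $J_{\rm opt}(By)+\epsilon|y|^2$. The design has order $O(m\kappa^2\log(\kappa/\epsilon))$. During the experiment, $|z_t|\le b\,(G+m(\kappa/\epsilon)^{O(1)})$.

*Proof.* Put $F:=F_K$, $\gamma':=\gamma/\epsilon$ and $L:=\lceil6\alpha^{-1}\log\gamma'\rceil\le\gamma'$. For $i=1,\dots,m$, wait under $F$ until $|x_t|\le2\gamma^2b$. Then add the impulse $mb(\gamma')^{53}e_i$, and record $L$ transitions divided by its amplitude.

By Theorem 2 i), the earlier state and the disturbances contribute at most $3\gamma^4b$ to each unscaled $z_t$ in the record. Thus (11) and (12) hold with $\gamma'$ in place of $\gamma$. Lemmas 1 and 2, with $\sigma=0$, give stability and the cost bound. Theorem 2 i) also gives the bound on $|z_t|$.

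To bound the waiting times, note that
$$(t+1)\|A_F^t\|\le\sum_{s\le t}\|A_F^s\|\|A_F^{t-s}\|\le\gamma^4 .$$
The free response therefore halves every $\lceil2\gamma^4\rceil$ steps, while the response to $w$ stays below $\gamma^2b$. The first wait lasts $O(\gamma^4\log G)$ steps, and each later one lasts $O(\gamma^4\log(m\gamma'))$ steps. $\square$

## VII. Conclusion

In this paper, we showed that state compression removes the state dimension from the whole cost of online learning, for every discrete-time network with a known bound $\kappa$ as in Assumption 2. For $\kappa\ge\kappa_0$, the best gain of a deterministic controller is $\exp(\Theta(m\log^2\kappa))$. The exponent has a simple meaning: a factor polynomial in $\kappa$ is paid for each of the $m$ inputs on each of about $\log\kappa$ time scales.

The result identifies a fundamental limit. Its constants are large, it assumes exact arithmetic and unconstrained inputs, and $\kappa$ may itself grow with the size of a particular network. Two questions remain open: whether randomized controllers must pay the full product $m\log^2\kappa$ in the exponent, and what the corresponding law is under output feedback.
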